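# Single step-type methods for non-smooth operators: convergence under an averaged linearization condition and sharp rates under convex control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration $x_{n+1}=x_n-L(x_n)^{-1}F(x_n)$ for a continuous, possibly non-differentiable operator between real Banach spaces. The semilocal theorem of Amat, Argyros, Busquier, Hernández-Verón and Martínez needs a relative linearization error below one at every pair of points of a ball. This excludes large jumps of the derivative. We prove that a bound $q<1$ *on average along closed chains* suffices, provided that $L(x)^{-1}$ is uniformly bounded and the ball is large enough relative to the initial residual. The result contains their theorem, applies to some operators with arbitrarily large jumps, and gives the best possible R-linear factor $2q/(1+q)$.

If, in addition, $L$ is bounded and the linearization error is dominated by the Bregman distance of a convex function with subgradients in a compact set, the convergence is superlinear, uniformly in the solution. In dimension $d$ the error is reduced by the factor $(Cn^{-2/(d+1)})^n$, and this exponent is optimal for the iteration. We apply the results to a Hammerstein equation.

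## 1 Introduction

Differential and integral models with thresholds or unilateral effects lead to equations

$$F(x)=0, \tag{1}$$

in which $F:D\subset X\to Y$ is continuous but has no Fréchet derivative. Here $X,Y$ are real Banach spaces. The derivative in Newton's method is then replaced by an operator $L(x)\in\mathfrak L(X,Y)$, which gives the algorithm

$$\begin{cases}x_0\text{ given in }D,\\ x_{n+1}=x_n-L(x_n)^{-1}F(x_n),\quad n\ge0.\end{cases} \tag{2}$$

The divided difference $L(x)=[x-aF(x),x+bF(x);F]$ yields the generalized Steffensen methods [2]. If $F=F_1+F_2$ with $F_1$ differentiable, $L=F_1'$ yields Zincenko's method [18]. A generalized derivative of $F$ yields the semismooth Newton method [13].

Amat, Argyros, Busquier, Hernández-Verón and Martínez [1] analyze (2) for a general $L$. Write

$$E(y,x)=F(y)-F(x)-L(x)(y-x).$$

Their semilocal result [1, Theorem 3] assumes, for an invertible $B$ and nondecreasing $w_0,w$, that

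$$\|B^{-1}(L(x)-B)\|\le w_0(\|x-x_0\|),\qquad \|B^{-1}E(y,x)\|\le w(\|y-x_0\|,\|x-x_0\|)\|y-x\|. \tag{3}$$

It gives linear convergence in a closed ball $\bar U(x_0,\rho)$. The proof requires $C(\rho):=w(\rho,\rho)/(1-w_0(\rho))\in[0,1)$, and therefore

$$\|L(x)^{-1}E(y,x)\|\le C(\rho)\|y-x\|\quad\text{for all }x,y\in\bar U(x_0,\rho). \tag{4}$$

This limits the size of the kinks. For Newton's method and $F(x)=x+\mu\max\{x,0\}$, $\mu>0$, condition (4) on an interval around $0$ forces $\mu<1$.

Other Kantorovich-type results for non-smooth problems are in [3, 6, 7, 11, 13] and, most recently, in Roubal [15]. As far as we know, they all estimate the linearization error of each step separately. Larger kinks have been treated by arguments tied to special structure. Examples are convex systems with nonnegative inverse derivatives [12, §13.3], complementarity problems with perturbed M-matrices [10], and absolute value systems [9].

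Our first aim is to remove restriction (4). With $Q(y,x)=\max\{\|L(x)(y-x)\|,\|F(x)\|\}$, we replace the second inequality of (3) by

$$\|E(y,x)\|\le q\,Q(y,x)+\varphi(y)-\varphi(x),\qquad q<1, \tag{5}$$

where $\varphi$ is an *arbitrary* real function. Equivalently, $\|E\|\le qQ$ need only hold after summation along closed chains. Together with a bound for $L(x)^{-1}$ and a condition on the radius, (5) gives existence, uniqueness and R-linear convergence (Theorem 4). The case $\varphi=0$ contains [1, Theorem 3].

Our second aim is to improve the linear rate. Semismoothness gives superlinear convergence [13], but no bound on when it sets in. For monotone concave scalar functions with slopes bounded away from zero and infinity, Wang, Chen and Xia [17] obtained the uniform rate $\exp(-n\log n+O(n))$ and proved it optimal among deterministic methods.

We treat operators whose linearization error is controlled by a convex function, in the spirit of the delta-convex mappings of Veselý and Zajíček [16]. The rate of (2) is then governed by the geometry of the set $S$ of subgradients (Theorem 3 and Corollary 6). For a normalized class with convex $S$, it is uniformly superlinear if and only if $S$ is relatively compact. For a ball in $\mathbb R^d$ the worst-case error reduction in that class is $\exp(-\frac2{d+1}n\log n+O(n))$ (Theorem 8). Our lower bounds concern method (2) only.

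Section 2 contains the local and semilocal analysis. Section 3 shows that the rates cannot be improved. Section 4 treats an integral equation, and Section 5 gives the conclusions.

## 2 Convergence Analysis under averaged and convex majorants

We begin with hypotheses at a solution and then turn to hypotheses around the initial point. We write $e_n=\|x_n-x^*\|$. A sequence that reaches a solution remains constant from then on.

### 2.1 Local Convergence Analysis

For a nonempty bounded set $S\subset X^*$ and $k\ge1$, define

$$\varepsilon_k(S)=\sup_{\zeta_0,\dots,\zeta_k\in S}\ \min_{0\le i<k}\operatorname{dist}\big(\zeta_i,\operatorname{conv}\{\zeta_{i+1},\dots,\zeta_k\}\big). \tag{6}$$

This nonincreasing sequence is an inverse form of the convexified packing numbers of Artstein, Milman, Szarek and Tomczak-Jaegermann [4]. To estimate it we use spherical caps, a classical tool in the approximation of convex bodies (compare [8]).

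**Lemma 1** *Let $S$ have diameter $\sigma$.*

1. *$\varepsilon_k(S)\to0$ if and only if $S$ is relatively compact.*
2. *If $S$ lies in an affine subspace of dimension $d\ge1$, then $\varepsilon_k(S)\le4\chi\sigma k^{-2/(d+1)}$. Here $\chi=1$ if $X$ is a Hilbert space, and $\chi=\sqrt d$ in general.*
3. *If $S$ is a closed ball in Euclidean $\mathbb R^d$, then $\varepsilon_k(S)\ge\frac\sigma8k^{-2/(d+1)}$.*

**Proof** 1. If $k$ sets of diameter at most $\epsilon$ cover $S$, two of any $k+1$ points lie in the same set. Hence $\varepsilon_k(S)\le\epsilon$.

Conversely, let $\varepsilon_k(S)<\epsilon$. Select points of $S$ successively, each at distance at least $\epsilon$ from the convex hull of the previous ones. Reading the list backwards shows that the process stops after at most $k$ points. So $S$ lies within $\epsilon$ of a compact polytope. If this holds for every $\epsilon$, then $S$ is totally bounded.

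2. By John's theorem, a $d$-dimensional normed space has a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt d\,\|\cdot\|$. It therefore suffices to treat Euclidean $\mathbb R^d$ with $\sigma=1$.

Suppose that the $k$ distances in (6) are at least $\epsilon\in(0,1]$. There are unit vectors $u_i$ with $\langle u_i,\zeta_i-\zeta_j\rangle\ge\epsilon$ for $j>i$. The cap

$$\Gamma_i=\{z:\ |z-\zeta_i|\le1,\ \langle u_i,z-\zeta_i\rangle>1-\epsilon\}$$

misses $\bar U(\zeta_j,1)$ for $j>i$. Thus $\Gamma_0,\dots,\Gamma_{k-1}$ are disjoint subsets of $\bar U(\zeta_0,2)$.

Each $\Gamma_i$ contains the half-ellipsoid of points

$$\zeta_i+(1-\epsilon+\epsilon t)u_i+\sqrt\epsilon\,z,\qquad z\perp u_i,\quad t>0,\quad t^2+|z|^2\le1,$$

because $(1-\epsilon+\epsilon t)^2\le1-\epsilon+\epsilon t^2$. Comparing volumes gives $\frac k2\epsilon^{(d+1)/2}\le2^d$, as required.

3. Take the unit ball and $\epsilon=\frac14k^{-2/(d+1)}$. By volume, a maximal $2\sqrt\epsilon$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $(4\epsilon)^{-(d-1)/2}$ points. Lift it to a set $V$ on the upper unit hemisphere. For $d=1$ take $V=\{1\}$.

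List the points $(1-l\epsilon)u$, with $u\in V$ and integers $0\le l\le1/(2\epsilon)$, by nonincreasing norm. There are more than $2(4\epsilon)^{-(d+1)/2}=2k$ of them. If $\zeta'$ comes after $\zeta=(1-l\epsilon)u$, then $\langle u,\zeta-\zeta'\rangle\ge\epsilon$. This is clear when $\zeta'$ has smaller norm. When $\zeta'=(1-l\epsilon)u'$, the product equals $(1-l\epsilon)|u-u'|^2/2\ge\epsilon$. Hence $\varepsilon_k(S)\ge\epsilon$, and scaling finishes the proof. □

We shall use the following conditions (A):

- $(a_1)$ A set $D_0\subset D$ contains a solution $x^*$ of (1).

- $(a_2)$ For $x\in D_0$, $L(x)$ is invertible and $\|L(x)^{-1}\|\le1/m(x)$, where $m(x)\ge\bar m>0$.

- $(a_3)$ There are a set $S\subset X^*$ of finite diameter $\sigma$ and maps $\psi:D_0\to\mathbb R$, $\xi:D_0\to S$, $v:D_0\to[0,\infty)$ such that, for $x,y\in D_0$,
$$\Delta(y,x):=\psi(y)-\psi(x)-\langle\xi(x),y-x\rangle\ge0 \tag{7}$$
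and
$$\|E(x^*,x)\|\le v(x)\|x-x^*\|+\Delta(x^*,x).$$

- $(a_4)$ The iterates lie in $D_0$, and $e_j\le M\lambda^{j-n}e_n$ for all $j\ge n\ge0$, where $M\ge1$ and $0\le\lambda<1$.

**Remark 2**

- *Inequality (7) holds when $\psi$ is convex and $\xi(x)\in\partial\psi(x)$. Since $\Delta(y,x)+\Delta(x,y)=\langle\xi(y)-\xi(x),y-x\rangle$, it implies $\Delta(y,x)\le\sigma\|y-x\|$.*

- *If $D_0=\bar U(x^*,e_0)$ and $v+\sigma\le\lambda m$ there, then $(a_4)$ holds with $M=1$, by (10) below. This is the argument of [1, Theorem 2]. In Section 2.2 we obtain $(a_4)$ without any smallness of $\sigma$.*

- *Take $\psi=0$, $S=\{0\}$ and $\theta=0$, and apply (8) below to $B^{-1}F$ and $B^{-1}L$. This gives the error estimate of [1, Theorem 2].*

The next result says that $\sigma$ can be replaced by $\varepsilon_k(S)$ in all but $O(k)$ steps.

**Theorem 3** *Assume (A). Let $\theta\in[0,1)$ and the integer $J\ge1$ satisfy $\sigma M\lambda^{J-1}\le\theta\bar m$. Then there are numbers $s_n\ge0$ such that*

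$$e_{n+1}\le\frac{v(x_n)+s_n}{(1-\theta)m(x_n)}\,e_n, \tag{8}$$

*and, for each $k\ge1$, at most $J(k-1)$ indices satisfy $s_n>\varepsilon_k(S)$. If $v\le\bar v$ on $D_0$, then*

$$e_n\le e_0\prod_{i=1}^n\frac{\bar v+\varepsilon_{\lceil i/J\rceil}(S)}{(1-\theta)\bar m}. \tag{9}$$

*If $S$ is relatively compact and $v(x_n)\to0$, the convergence is Q-superlinear or finite.*

**Proof** Put $\xi_n=\xi(x_n)$ and $a_n=\Delta(x^*,x_n)$. Since $L(x_n)(x_{n+1}-x^*)=E(x^*,x_n)$, we have

$$m(x_n)e_{n+1}\le v(x_n)e_n+a_n,\qquad a_n\le\sigma e_n. \tag{10}$$

Expanding (7) gives, for all $n$ and $j$,

$$a_n+\Delta(x_n,x_j)=a_j+\langle\xi_n-\xi_j,x_n-x^*\rangle.$$

For $j\ge n+J$, condition $(a_4)$ yields $a_j\le\sigma M\lambda^{J-1}e_{n+1}\le\theta\bar m e_{n+1}$. As $\Delta(x_n,x_j)\ge0$, it follows that

$$a_n\le\theta\bar m e_{n+1}+\langle\xi_n-\xi_j,x_n-x^*\rangle,\qquad j\ge n+J.$$

Taking convex combinations over $j$, we obtain

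$$a_n\le\theta\bar m e_{n+1}+s_ne_n,\qquad s_n:=\operatorname{dist}\big(\xi_n,\operatorname{conv}\{\xi_j:j\ge n+J\}\big).$$

With (10), this proves (8).

To count the exceptional steps we group indices modulo $J$, as is done for scalar equations in [17]. Suppose that more than $J(k-1)$ indices have $s_n>\varepsilon_k(S)$. Then $k$ of them, $n_0<\dots<n_{k-1}$, are congruent modulo $J$. With $n_k=n_{k-1}+J$, the points $\zeta_i=\xi_{n_i}$ contradict (6).

Consequently, the $i$-th largest of $s_0,\dots,s_{n-1}$ is at most $\varepsilon_{\lceil i/J\rceil}(S)$. Multiplying the inequalities (8) gives (9). If $S$ is relatively compact, Lemma 1 and the count give $s_n\to0$. □

### 2.2 Semilocal Convergence Analysis

Fix $\rho>0$. Let $m:[0,\rho]\to(0,\infty)$ be nonincreasing, and let $q:[0,\rho]^2\to[0,1)$ be nondecreasing in each variable. Set

$$\Omega=\bar U(x_0,\rho),\qquad\bar m=m(\rho),\qquad\bar q=q(\rho,\rho),\qquad f(x)=\|F(x)\|.$$

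Recall that $F$ is continuous and $Q(y,x)=\max\{\|L(x)(y-x)\|,f(x)\}$. The conditions (H) are:

- $(h_1)$ $\Omega\subset D$. For $x\in\Omega$, $L(x)$ is invertible and $\|L(x)^{-1}\|\le1/m(\|x-x_0\|)$.

- $(h_2)$ There is a function $\varphi:\Omega\to\mathbb R$ such that, for $x,y\in\Omega$,
$$\|E(y,x)\|\le q(\|y-x_0\|,\|x-x_0\|)\,Q(y,x)+\varphi(y)-\varphi(x).$$

- $(h_3)$ The number $\tau\in[0,\bar q]$ satisfies
$$\varphi(x)-\varphi(y)\le\tau\,(f(x)+f(y)),\qquad x,y\in\Omega. \tag{11}$$
This only fixes a parameter: we show below that $\tau=\bar q$ is always admissible.

- $(h_4)$ Let $\|x_1-x_0\|\le t_1\le\rho$ and $b_1\ge\min\{(q(t_1,0)+\tau)f(x_0),\,(1+\tau)f(x_1)\}$. Define
$$t_{n+1}=t_n+\frac{b_n}{(1-\tau)m(t_n)},\qquad b_{n+1}=\frac{q(t_{n+1},t_n)+\tau}{1+\tau}\,b_n. \tag{12}$$
For some $N\ge1$, the numbers $t_1,\dots,t_N$ lie in $[0,\rho]$ and
$$t_N+\frac{b_N}{\bar m(1-\bar q)}\le\rho. \tag{13}$$

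We derive the estimates first.

**The residual controls $\varphi$.** By the definition of $E$, we have $Q(y,x)\le f(x)+f(y)+\|E(y,x)\|$. Hence $(h_2)$ gives

$$0\le(1-\bar q)\|E(y,x)\|\le\bar q\,(f(x)+f(y))+\varphi(y)-\varphi(x).$$

This is (11) with $\tau=\bar q$.

For any admissible $\tau$, (11) says that $\sup_\Omega(\varphi-\tau f)\le\inf_\Omega(\varphi+\tau f)$. Choose $c$ between these two numbers and put $W=f+c-\varphi$. Then $|c-\varphi|\le\tau f$, so

$$(1-\tau)f\le W\le(1+\tau)f\quad\text{on }\Omega. \tag{14}$$

**The function $W$ decreases.** Write $f_n=f(x_n)$ and $W_n=W(x_n)$. Suppose that $x_n,x_{n+1}\in\Omega$, and let $q_n=q(\|x_{n+1}-x_0\|,\|x_n-x_0\|)$. We have $E(x_{n+1},x_n)=F(x_{n+1})$ and $Q(x_{n+1},x_n)=f_n$. Therefore $(h_2)$ and (14) give

$$W_{n+1}\le W_n-(1-q_n)f_n\le\frac{q_n+\tau}{1+\tau}\,W_n. \tag{15}$$

The first inequality is of Caristi's type [5]. It does not require the residual itself to decrease.

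**The iterates stay in $\Omega$.** We have $x_1\in\Omega$, and $W_1\le b_1$ by (14) and (15). Suppose that $\|x_n-x_0\|\le t_n$ and $W_n\le b_n$, with $1\le n<N$. Then

$$\|x_{n+1}-x_n\|\le\frac{f_n}{m(t_n)}\le\frac{b_n}{(1-\tau)m(t_n)}=t_{n+1}-t_n.$$

So $\|x_{n+1}-x_0\|\le t_{n+1}\le\rho$, and (15) gives $W_{n+1}\le b_{n+1}$. Both bounds thus hold up to $n=N$.

Next, suppose that $x_i,\dots,x_n\in\Omega$. Sum (15) and use $W_n\ge(1-\tau)f_n\ge(1-\bar q)f_n$ to get

$$(1-\bar q)\sum_{j=i}^nf_j\le W_i-W_n+(1-\bar q)f_n\le W_i. \tag{16}$$

No information on $x_{n+1}$ was used here. With $i=N$, (13) gives

$$\|x_{n+1}-x_0\|\le t_N+\frac1{\bar m}\sum_{j=N}^nf_j\le\rho.$$

By induction, all iterates are defined and lie in $\Omega$.

**Existence and uniqueness.** By (16), $\sum f_n<\infty$, so $\sum\|x_{n+1}-x_n\|<\infty$. The limit $x^*$ lies in $\Omega$, and $F(x^*)=0$ by continuity. Moreover, (15) and (16) give, for $j\ge n$,

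$$e_j\le\frac1{\bar m}\sum_{i\ge j}f_i\le\frac{\lambda^{j-n}W_n}{\bar m(1-\bar q)},\qquad\lambda:=\frac{\bar q+\tau}{1+\tau}. \tag{17}$$

If $y\in\Omega$ is any solution, then $\varphi(y)=c=\varphi(x^*)$ and $E(y,x^*)=-L(x^*)(y-x^*)$. So $(h_2)$ gives $\|L(x^*)(y-x^*)\|\le\bar q\|L(x^*)(y-x^*)\|$, whence $y=x^*$.

Finally, $(h_2)$ at the pair $(x_n,x^*)$ yields

$$f_n\le(1+\bar q)\|L(x^*)(x_n-x^*)\|+\varphi(x_n)-c.$$

Thus $W_n\le(1+\bar q)\|L(x^*)\|e_n$. Inserting this bound, or (14), into (17) completes the proof of our main result.

**Theorem 4** *Assume (H). Then method (2) is well defined, stays in $\Omega$, and converges to the only solution $x^*$ of (1) in $\Omega$. With*

$$\lambda=\frac{\bar q+\tau}{1+\tau}\le\frac{2\bar q}{1+\bar q}<1,$$

*we have, for all $j\ge n\ge0$,*

$$\bar m\,e_j\le\sum_{i\ge j}\|F(x_i)\|\le\frac{1+\tau}{1-\bar q}\,\lambda^{j-n}\|F(x_n)\| \tag{18}$$

*and*

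$$e_j\le\frac{(1+\bar q)\|L(x^*)\|}{(1-\bar q)\bar m}\,\lambda^{j-n}e_n. \tag{19}$$

**Remark 5**

- **A simple test.** Take $\tau=\bar q$, $N=1$, $t_1=f(x_0)/\bar m$ and $b_1=2\bar qf(x_0)$. Then $(h_4)$ follows from
$$(1+\bar q)\|F(x_0)\|\le\bar m(1-\bar q)\rho.$$
In particular, if $(h_1)$ and $(h_2)$ hold on all of $X$ with constant $m$ and $q$, the solution is unique and the method converges from every point.

- **Meaning of $(h_2)$.** Let $G(y,x)=\|E(y,x)\|-q(\|y-x_0\|,\|x-x_0\|)Q(y,x)$. A function $\varphi$ exists if and only if $\sum_iG(z_{i+1},z_i)\le0$ for every finite closed chain in $\Omega$. Necessity follows by summation. For sufficiency, follow Rockafellar's construction [14] and let $\varphi(y)$ be the supremum of these sums over chains from $x_0$ to $y$. Then $\varphi(y)\le-G(x_0,y)<\infty$ and $\varphi(y)\ge\varphi(x)+G(y,x)$.

- **Theorem 4 contains [1, Theorem 3].** In that theorem (3) holds, $\|x_1-x_0\|\le\eta$, and
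$$C_1=\frac{w(\eta,0)}{1-w_0(\eta)},\qquad C_2=\frac{w(\frac\eta{1-C_1},\eta)}{1-w_0(\frac\eta{1-C_1})},\qquad\rho=\Big(1+C_1+\frac{C_1C_2}{1-C(\rho)}\Big)\eta,$$
with all denominators positive, as its proof requires. Replace $F,L$ by $B^{-1}F,B^{-1}L$, which leaves the iterates unchanged. Take
$$m=1-w_0,\quad q(t,s)=\frac{w(t,s)}{1-w_0(s)},\quad\varphi=0,\quad\tau=0,\quad t_1=\eta,\quad b_1=w(\eta,0)\eta.$$
The Banach lemma gives $(h_1)$ and $(h_2)$, with $\bar q=C(\rho)$, and $f(x_1)\le b_1$. From (12),
$$t_2=(1+C_1)\eta\le\frac\eta{1-C_1},\qquad t_3-t_2\le C_1C_2\eta,\qquad b_3\le\bar q\bar m(t_3-t_2).$$
So (13) holds with $N=3$. Uniqueness extends to any ball $\bar U(x_0,\rho^*)$, $\rho^*\ge\rho$, on which (3) holds with $w(\rho^*,\rho)<1-w_0(\rho)$, again because $E(y,x^*)=-L(x^*)(y-x^*)$ at a solution $y$.

- **Convex systems.** On $\mathbb R^p$ with the $\ell^1$ norm, suppose that $E(y,x)\ge0$ and $L(x)^{-1}\ge0$ entrywise, $\|L(x)\|\le\Lambda$ and $\|L(x)^{-1}\|\le1/m$. For $\varphi(x)=\mathbf 1^T(F(x)-mx)$,
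$$\|E(y,x)\|=\varphi(y)-\varphi(x)-(\mathbf 1^T-m\mathbf 1^TL(x)^{-1})L(x)(y-x).$$
The column sums of $L(x)^{-1}$ lie in $[1/\Lambda,1/m]$, so $(h_2)$ holds with $q=1-m/\Lambda$. Under these bounds, Theorem 4 therefore also gives the global convergence known from the monotone theory [12]. Sums of components appear as merit functions in [10].

Estimate (19) supplies $(a_4)$, so the local and semilocal results can be combined.

**Corollary 6** *Assume (H) and $\|L(x)\|\le\Lambda$ on $\Omega$. Suppose that $\|E(y,x)\|\le\Delta(y,x)$ for $x,y\in\Omega$, where $\Delta$ is as in (7) and $\xi$ takes values in a set $S$ of finite diameter $\sigma$. Choose $J\ge1$ with*

$$2\sigma\Lambda(1+\bar q)\lambda^{J-1}\le(1-\bar q)\bar m^2.$$

*Then $e_n\le e_0\prod_{i=1}^n\big(2\varepsilon_{\lceil i/J\rceil}(S)/\bar m\big)$. If $S$ is relatively compact, the $n$-th root of this product tends to zero. If $S$ lies in an affine subspace of dimension $d\ge1$, then, with $\chi$ as in Lemma 1,*

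$$e_n\le\left[\frac{8\chi\sigma}{\bar m}\Big(\frac{\mathrm eJ}n\Big)^{2/(d+1)}\right]^ne_0,\qquad n\ge1. \tag{20}$$

**Proof** Apply Theorem 3 with $D_0=\Omega$, $v=0$, $\theta=\frac12$ and $M=(1+\bar q)\Lambda/((1-\bar q)\bar m)$. Then use Lemma 1 and $n!\ge(n/\mathrm e)^n$. □

No constant here depends on the position of $x^*$ relative to the kinks.

The hypothesis on $E$ holds in Euclidean $\mathbb R^d$ whenever each component of $F$ is a difference $g_i-h_i$ of Lipschitz convex functions, and the $i$-th row of $L(x)$ is a difference of subgradients of $g_i$ and $h_i$ at $x$. Indeed, take $\psi=\sum_i(g_i+h_i)$, and let $\xi(x)$ be the sum of all these subgradients.

## 3 Extremal Examples

The value $\bar q=1$ cannot be admitted. For $F(x)=x$ and $L=\frac12$, condition (5) holds with equality at $q=1$, $\varphi=0$ whenever $|y-x|\ge2|x|$, and as an inequality otherwise, while $x_{n+1}=-x_n$.

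The linear factor is also sharp. Our example is modelled on [9], where the threshold $\frac12$ and a cyclic shift appear for finite absolute value systems.

**Proposition 7** *For every $q\in(0,1)$ there is a problem in $\ell^1$ that satisfies $(h_1)$ and $(h_2)$ on the whole space with this $q$, and for which $e_n=(2q/(1+q))^ne_0>0$ for all $n$. The second inequality in (18), with $\tau=q$, is an equality for it.*

**Proof** Let $k=q/(1+q)$ and $\lambda=2k$. Let $\mathbf u_0,\mathbf u_1,\dots$ be the unit vectors of $\ell^1$, and let $T\mathbf u_j=\mathbf u_{j+1}$. Define

$$F(x)=x-kT|x|-b,\qquad L(x)=I-kT\Sigma(x).$$

Here $\Sigma(x)$ is diagonal, with entry $1$ at the positive coordinates of $x$ and $-1$ at the others. Choose $b$ so that $x^*=(\lambda^j)_{j\ge0}$ is a solution.

We have $\|L(x)^{-1}\|\le1/(1-k)$. With $\varphi(x)=k\|x\|$,

$$\|E(y,x)\|=\varphi(y)-\varphi(x)-k\sum_j\big(\Sigma(x)(y-x)\big)_j\le\varphi(y)-\varphi(x)+q\|L(x)(y-x)\|.$$

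Put $x_n=x^*-\lambda^n\sum_{j\ge0}k^j\mathbf u_{n+j}$. Its $n$-th coordinate is zero and all the others are positive. Hence $F(x_n)=(I-kT)(x_n-x^*)=-\lambda^n\mathbf u_n$, and

$$L(x_n)(x_{n+1}-x_n)=(I-kT)(x_{n+1}-x_n)+2k\lambda^n\mathbf u_{n+1}=\lambda^n\mathbf u_n.$$

So $(x_n)$ is generated by (2), with $e_n=\lambda^n/(1-k)$ and $\|F(x_n)\|=\lambda^n$. Finally, $1/(1-\lambda)=(1+q)/(1-q)$. □

We turn to the superlinear rate. Let $X\ne\{0\}$, and let $S\subset X^*$ be nonempty and convex, with diameter at most $\frac12$. Consider all continuous $F:X\to X$ and all $L$ such that

$$\|L(x)-I\|\le\tfrac18,\qquad\|E(y,x)\|\le\Delta(y,x),\qquad x,y\in X, \tag{21}$$

for some convex $\psi$ with subgradients $\xi(x)\in S$. These problems satisfy $(h_1)$ and $(h_2)$ on $X$ with $m=\frac78$, $q=\frac47$ and $\varphi=0$, so each has exactly one solution. Let $\mathcal E_n(S)$ be the supremum of $e_n/e_0$ over these problems and all $x_0\ne x^*$.

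**Theorem 8** *For such $X$ and $S$, and every $n\ge1$,*

$$\Big(\frac{\varepsilon_n(S)}{16}\Big)^n\le\mathcal E_n(S)\le\Big(\frac83\Big)^n\varepsilon_1(S)\cdots\varepsilon_n(S). \tag{22}$$

*Thus $\mathcal E_n(S)^{1/n}\to0$ if and only if $S$ is relatively compact. If $S$ is a closed ball of diameter $\frac12$ in Euclidean $\mathbb R^d$, then for all $n,d\ge1$,*

$$\tfrac1{256}\,n^{-2/(d+1)}\le\mathcal E_n(S)^{1/n}\le15\,n^{-2/(d+1)}.$$

**Proof** The last two assertions follow from (22), Lemma 1 and $n!\ge(n/\mathrm e)^n$. The upper bound in (22) is (9) with $\bar v=0$, $\bar m=\frac78$, $M=J=1$ and $\lambda=\theta=\frac47$. It remains to prove the lower bound, and we may assume $\varepsilon_n(S)>0$.

*Choice of the iterates.* Let $0<\epsilon<\varepsilon_n(S)$ and $\gamma=\epsilon/16\le\frac1{32}$. Choose $\zeta_0,\dots,\zeta_n\in S$ for which all the distances in (6) exceed $\epsilon$. For $i<n$, separate $\zeta_i$ from the weak* compact convex set $\operatorname{conv}\{\zeta_j:j>i\}+\bar U(0,\epsilon)$. This gives a unit vector $u_i\in X$ with

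$$\langle\zeta_i-\zeta_j,u_i\rangle\ge\epsilon\qquad(j>i).$$

Let $u_n$ be any unit vector, and set

$$x_i=\gamma^iu_i,\qquad\ell_i(x)=\langle\zeta_i,x\rangle-c_i,\qquad c_i=\tfrac12\epsilon\gamma^i\ \ (i<n),\qquad c_n=0.$$

For $x\in X$, let $i(x)$ and $j(x)$ be distinct indices of the largest and second largest of the values $\ell_0(x),\dots,\ell_n(x)$. Ties are broken by a fixed rule.

We have $i(0)=n$. We also have $i(x_i)=i$ for $i<n$. Indeed, for $j>i$,

$$(\ell_i-\ell_j)(x_i)\ge\epsilon\gamma^i-c_i>0.$$

For $j<i$, we use $c_j\ge8\gamma^i$ and $c_i\le\gamma^i/4$ to get $(\ell_i-\ell_j)(x_i)\ge c_j-c_i-\gamma^i/2>0$.

*Construction of the operator.* For $i<n$ and $j=j(x_i)$, put $\beta_i=(\ell_i-\ell_j)(x_{i+1})$. Since $|c_i-c_j|\ge(1-\gamma)c_i$,

$$|\beta_i|\ge(1-\gamma)c_i-\tfrac12\gamma^{i+1}\ge\tfrac{29}{64}\epsilon\gamma^i\ge4\gamma^{i+1}.$$

So the vectors $p_i=-x_{i+1}/\beta_i$ and $p_n=0$ have norm at most $\frac14$. With $i=i(x)$ and $j=j(x)$, define

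$$F(x)=x+(\ell_i-\ell_j)(x)\,p_i,\qquad L(x)h=h+\langle\zeta_i-\zeta_j,h\rangle p_i,$$

$$\psi(x)=\tfrac34\ell_i(x)+\tfrac14\ell_j(x),\qquad\xi(x)=\tfrac34\zeta_i+\tfrac14\zeta_j\in S.$$

The operator $F$ is continuous and piecewise affine, because

$$F(x)=x+\sum_k\Big(\ell_k(x)-\max_{l\ne k}\ell_l(x)\Big)^+p_k.$$

Also $F(0)=0$ and $\|L(x)-I\|\le\frac18$. For $i<n$,

$$F(x_i)+L(x_i)(x_{i+1}-x_i)=x_{i+1}+\beta_ip_i=0.$$

Thus (2) generates $x_0,\dots,x_n$, and $e_n/e_0=\gamma^n$.

*Verification of (21).* Let $\omega\in X^*$ with $\|\omega\|\le1$, and put $\mu_k=\frac34+\langle\omega,p_k\rangle\in[\frac12,1]$. With $i=i(x)$ and $j=j(x)$,

$$\psi(x)+\langle\omega,F(x)-x\rangle=\mu_i\ell_i(x)+(1-\mu_i)\ell_j(x)=\max_{k\ne l}\big[\mu_k\ell_k(x)+(1-\mu_k)\ell_l(x)\big].$$

To see the last equality, note that for $k=i$ the best choice is $l=j$. For $k\ne i$ the bracket is at most $\frac12(\ell_i(x)+\ell_j(x))$, which does not exceed the middle expression.

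The maximum dominates, at any point $y$, the affine function selected at $x$. This says precisely that

$$\Delta(y,x)+\langle\omega,E(y,x)\rangle\ge0.$$

Taking $\omega=0$ shows that $\psi$ is convex with subgradient $\xi(x)$. Varying $\omega$ gives $\|E(y,x)\|\le\Delta(y,x)$. Hence $\mathcal E_n(S)\ge(\epsilon/16)^n$, and we let $\epsilon\uparrow\varepsilon_n(S)$. □

## 4 Approximating the solution of a Hammerstein equation with a large kink

As in [1], we consider an equation with the Green kernel of $[0,1]$:

$$x(s)=g(s)-\int_0^1K(s,t)\Phi(x(t))\,dt,\qquad K(s,t)=\min\{s,t\}\,(1-\max\{s,t\}), \tag{23}$$

where $g\in C[0,1]$. Let $\Phi:\mathbb R\to\mathbb R$ be Lipschitz, with a right derivative at every point. Suppose that, for some $\mu,\beta\ge0$ and all real $s,t$,

$$0\le\Phi'_+(s)\le\mu,\qquad\Phi(t)-\Phi(s)-\Phi'_+(s)(t-s)\ge-\beta|t-s|. \tag{24}$$

We work in $Z=L^1(\nu)$, where $d\nu=\sin(\pi t)\,dt$. The integral operator $K$ is positive and satisfies $\int Kz\,d\nu=\pi^{-2}\int z\,d\nu$. It maps $Z$ boundedly into $C[0,1]$, since $K(s,t)\le\frac12\sin\pi t$. The substitution $x=g+Kz$ turns (23) into

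$$F(z):=z+\Phi(g+Kz)=0,$$

and $r=KF(z)$ is the residual of (23). For $a,b\in\mathbb R$ take

$$L(z)=I+\kappa_zK,\qquad\kappa_z(t)=\int_0^1\Phi'_+\big(x(t)+(\theta(a+b)-a)\,r(t)\big)\,d\theta.$$

In the variable $x$, method (2) is then the generalized Steffensen method with nodes $x-ar$ and $x+br$. For $a=b=0$ it is the generalized Newton method. Put $\alpha=\max\{|a|,|b|\}$.

**Proposition 9** *Assume (24) and*

$$q:=\frac{\mu+2\beta}{\mu+\pi^2}+\frac{2(\mu+\beta)\alpha}{\pi^2}<1.$$

*Then (23) has exactly one continuous solution. For every $z_0\in Z$, the functions $x_n=g+Kz_n$ converge to it uniformly, with R-linear factor at most $2q/(1+q)$.*

*If also $\alpha=0$ and $\Phi$ is a difference of Lipschitz convex functions, then $\|z_n-z^*\|\le\gamma_n^n\|z_0-z^*\|$, where $\gamma_n\to0$ does not depend on $g$ or $z_0$.*

**Proof** The Green operator $K_\mu=K(I+\mu K)^{-1}$ of $-d^2/dt^2+\mu$ with Dirichlet conditions is positive, and $\int K_\mu z\,d\nu=(\pi^2+\mu)^{-1}\int z\,d\nu$. We have

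$$L(z)=\big(I-(\mu-\kappa_z)K_\mu\big)(I+\mu K),\qquad\|(\mu-\kappa_z)K_\mu\|\le\frac\mu{\pi^2+\mu}<1.$$

So $L(z)$ is invertible, and

$$R:=KL(z)^{-1}=K_\mu\sum_{j\ge0}\big((\mu-\kappa_z)K_\mu\big)^j$$

is positive. The series shows that $\int Rp\,d\nu=\int\varrho p\,d\nu$ for a function $\varrho$ with $(\pi^2+\mu)^{-1}\le\varrho\le\pi^{-2}$. Both $L(z)$ and $L(z)^{-1}=I-\kappa_zR$ have norm at most $1+\mu/\pi^2$.

Let $z'=z+h$, $x'=x+Kh$ and $p=L(z)h$, so that $Kh=Rp$. Pointwise, for $|s-x|\le\alpha|r|$, (24) gives

$$\Phi(x')-\Phi(x)-\Phi'_+(s)(x'-x)\ge-\beta|x'-s|-\mu|x-s|\ge-\beta|Rp|-(\mu+\beta)\alpha|r|.$$

Averaging over $s$ gives the same lower bound for $E=E(z',z)$.

Set $\varphi(z)=\int\Phi(g+Kz)\,d\nu$. Since $\kappa_zKh=p-h$ and $\int h\,d\nu=\pi^2\int Rp\,d\nu$,

$$\int E\,d\nu=\varphi(z')-\varphi(z)-\int(1-\pi^2\varrho)p\,d\nu.$$

Now use $|E|=E+2E^-$, $|Rp|\le R|p|$ and $\|r\|\le\|F(z)\|/\pi^2$ to obtain

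$$\|E\|\le\varphi(z')-\varphi(z)+\int\big(1-(\pi^2-2\beta)\varrho\big)|p|\,d\nu+\frac{2(\mu+\beta)\alpha}{\pi^2}\|F(z)\|.$$

The assumption $q<1$ implies $2\beta<\pi^2$. So the weight in the integral is at most $(\mu+2\beta)/(\mu+\pi^2)$. Thus $(h_2)$ holds on $Z$, and Theorem 4 gives the first assertion.

For the second, write $\Phi=\Phi_1-\Phi_2$ with Lipschitz convex $\Phi_i$, and put $\Psi=\Phi_1+\Phi_2$. Take

$$\psi(z)=\int\Psi(g+Kz)\,d\nu,\qquad\xi(z)=K^*\Psi'_+(g+Kz).$$

Then $\|E\|\le\Delta$, and $\xi$ takes values in the image under $K^*$ of a fixed ball of $L^\infty$. The functions $K(\cdot,t)/\sin\pi t$ are concave and uniformly bounded, so they form a relatively compact subset of $Z$. Hence $K:Z\to Z$ is compact, and so is $K^*$. Corollary 6 applies with constants independent of $g$ and $z_0$. □

For example, let $\Phi(s)=\arctan s+(\mu-1)\max\{s,0\}$ with $\mu\ge1$. This function is neither convex nor concave, and (24) holds with $\beta=1$. So Newton's method converges globally and uniformly superlinearly for *every* $\mu\ge1$. For $\mu=100$, the Steffensen methods converge globally when $\alpha\le0.003$.

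To compare with [1], take $g=0$ and $\alpha=0$, so that $z^*=0$. For $z'=-z=\epsilon\sin\pi t$ and $\epsilon\downarrow0$,

$$L(z)^{-1}E(z',z)=\frac{\mu-1}{2(\pi^2+1)}\,(z'-z)+O(\epsilon^3).$$

For $\mu\ge23$ the coefficient exceeds one. Then (4) fails on every ball that has the solution in its interior, in every equivalent norm. No choice of $B$, $w_0$ and $w$ makes [1, Theorem 3] applicable on such a ball.

## 5 Conclusions

The pointwise smallness condition in the semilocal theorem of [1] can be replaced by smallness on average along closed chains. With bounded inverses and a sufficiently large ball, this gives convergence with the sharp factor $2q/(1+q)$, and it covers non-convex examples with arbitrarily large kinks.

When $L$ is also bounded and a convex function controls the linearization error, the numbers $\varepsilon_k(S)$ give error bounds that are uniform in the solution. In the normalized class (21), these bounds characterize uniform superlinear convergence and give the exact exponent $2/(d+1)$ in dimension $d$.
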